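# Sharp Error Estimates and the Minimal Sketch Size for Noisy Data Fitting with Spherical Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the error of regularized least squares on $\mathbb S^d$ when the centers form a small spherical design. For kernels with native space $H^\gamma$, we prove matching upper and lower estimates in every Sobolev space $H^b$, $b\ge0$, that contains the estimator. After a random rotation of the points, the estimates match for each individual target function. It follows that
$$m\sim N^{\frac{d}{2r+d}\max\left\{1,\frac{r-b}{2\gamma-b}\right\}}$$
centers give the minimax rate for $N$ noisy samples of a function in $H^r$. No method can use a smaller order of kernel translates, even if it chooses them from the data. The upper estimate also covers Gaussian kernels, for which $N^{d/(2r+d)}$ centers suffice for every $r>d/2$, without regularization or logarithmic loss.

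## 1. Introduction

Geophysical surveys and sky maps contain far more noisy measurements than a full kernel matrix can accommodate. Their sampling sites are often chosen in advance, for example as a spherical design. We consider data $D=\{(x_i,y_i)\}_{i=1}^N$ with deterministic $x_i\in\mathbb S^d$ and
$$y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$
where the $\varepsilon_i$ are independent, with mean zero and variance $\sigma^2$. Restricting regularized least squares to $m$ centers lowers its cost from $\mathcal O(N^3)$ to $\mathcal O(Nm^2)$. The question is how the error depends on $m$.

Lin, Wang and Zhou [12] proposed taking a second, smaller design as the set of centers. For native space $H^\gamma$ and $f^*\in H^r$ with $d/2<r\le\gamma$, their main theorem gives the $L^2$ rate $N^{-r/(2r+d)}$ when $m\gtrsim N^{2d/(2r+d)}$. It also states rates in stronger norms, which we correct in Section 3. They asked for an analogue for quasi-uniform points. Lin [11] later obtained optimal rates in $H^b$, $b\le\gamma$, for spectral filters without sketching.

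More is known about randomized sketches [19, 25, 10, 23]. The closest result is due to Lin and Cevher [10]. For random inputs and leverage score sampling, their bounds show that the exponent in our abstract is sufficient, up to logarithmic factors, when $b\le\gamma$ and the regularization parameter is at least $1/N$. Two-sided learning curves without sketching appear in [9]. For noise-free data, recent work treats norms stronger than the native norm [5], saturation [24, 14], least squares with ReLU$^k$ kernels [13], and approximation by analytic kernels [8].

This paper makes four contributions. First, it replaces the upper estimate of [12] by a two-sided formula in the sketch size, the regularization parameter and the noise level. The formula includes zero regularization and the full range $b<2\gamma-d/2$. Second, it finds the exact order of the number of centers. In the $L^2$ setting of [12], this is the square root of the number required there. In general, the exponent of [10] is attained without logarithms and is also necessary. Third, it shows that Gaussian kernels remove the saturation of the sketch. Finally, the results cover quasi-uniform points, which answers the question of [12].

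Section 2 describes the algorithm and Section 3 states the theorems. Section 4 applies them to two families of kernels. The proofs are in Section 5.

## 2. Sketching with Spherical Designs

### 2.1. Spherical designs and positive rules

Let $d\ge2$ and let $\omega$ be the uniform probability measure on $\mathbb S^d$. The space $\mathbb H_k$ of spherical harmonics of degree $k$ has reproducing kernel $R_k(x\cdot x')$ and dimension $R_k(1)\sim(1+k)^{d-1}$. Put $\Pi_t=\bigoplus_{k\le t}\mathbb H_k$ and write $f_k$ for the component of $f$ in $\mathbb H_k$. The Sobolev space $H^b$ has norm
$$\|f\|_b^2=\sum_{k\ge0}(1+k)^{2b}\|f_k\|_0^2,$$
where $\|\cdot\|_0$ is the norm of $L^2(\omega)$.

**Definition 2.1.** A *positive rule of degree $t\ge1$* is a finitely supported probability measure $\zeta$ with $\int p\,d\zeta=\int p\,d\omega$ for all $p\in\Pi_t$. If its weights are equal, its support is a *spherical $t$-design*. We write $\|f\|_\zeta^2=\int f^2d\zeta$.

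Fix $c_0\ge1$. Our standing assumptions on the points are the following.

- The inputs carry a positive rule $\nu=\sum_iw_i\delta_{x_i}$ of degree $t$, with $c_0^{-1}\le Nw_i\le c_0$.
- The centers $z_1,\dots,z_m$ carry a positive rule of degree $s\le t$, and $m\le c_0s^d$.

We call the centers *separated* if their mutual geodesic distances are at least $1/(c_0s)$.

The designs used in [12] satisfy the standing assumptions. For a suitable $c_0=c_0(d)$, separated $s$-designs with at most $c_0s^d$ points exist for all $s$ [3]. Every sufficiently large set of $N$ points with bounded mesh ratio carries a positive rule of degree $t\sim N^{1/d}$ with $w_i\sim1/N$ [16, 17]. Quasi-uniform inputs and centers are therefore included.

### 2.2. The sketching algorithm

Let $\phi=\sum_k\hat\phi_kR_k$, with $\hat\phi_k>0$ and $\sum_k\hat\phi_kR_k(1)<\infty$. Its native space $\mathcal N_\phi$ has norm $\|f\|_\phi^2=\sum_k\hat\phi_k^{-1}\|f_k\|_0^2$ and reproducing kernel $\phi_z(x)=\phi(z\cdot x)$. Put $V=\operatorname{span}\{\phi_{z_1},\dots,\phi_{z_m}\}$.

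For $0\le\lambda\le\hat\phi_0$ and a fixed integer $J\ge1$, define $f^{(0)}=0$ and
$$f^{(j)}=\arg\min_{f\in V}\ \sum_{i=1}^Nw_i(f(x_i)-y_i)^2+\lambda\|f-f^{(j-1)}\|_\phi^2,\qquad f_{D,s,\lambda}=f^{(J)}.\tag{2.1}$$
For designs and $J=1$, this is exactly the estimator of [12]. Larger $J$ gives iterated Tikhonov regularization, as in [10]. All steps share one matrix, so the cost remains $\mathcal O(Nm^2)$.

## 3. Theoretical Behaviors

The estimator resolves frequencies up to a degree $n$, which is limited by both $\lambda$ and $s$. Define
$$\ell=\lfloor s/2\rfloor,\qquad\tau=\hat\phi_{\ell+1},\qquad n=\min\big(\{k\ge1:\hat\phi_k\le\lambda\}\cup\{\ell+1\}\big).$$
Thus $1\le n\le\ell+1\le s$. We assume that, for some $\gamma>d/2$ and $A\ge1$,
$$\hat\phi_j\le A\Big(\frac{1+k}{1+j}\Big)^{2\gamma}\hat\phi_k\qquad\text{whenever }j\ge\max\{k,n-1\}.\tag{3.1}$$
This condition allows arbitrarily fast decay. We call $\phi$ a *Sobolev kernel* if $\hat\phi_k\sim(1+k)^{-2\gamma}$. In that case (3.1) holds and $n\sim\min\{\lambda^{-1/(2\gamma)},s\}$.

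We work in either of two regimes.

- **(R1)** $0\le b\le\gamma$ and $\lambda\ge\tau/c_0$.
- **(R2)** The centers are separated, $0\le b<2\gamma-d/2$, and either $\lambda\ge\tau/c_0$ or $t\ge C_*s$.

Here $C_*=C_*(d,\gamma,A,c_0)$ is the constant of Lemma 5.4. Regime (R1) needs no separation, and (R2) permits $\lambda=0$. Constants in $\lesssim$ and $\sim$ depend only on $d,\gamma,A,c_0,J,b,r$ and, for a Sobolev kernel, on the constants in its definition.

**Theorem 3.1.** *Assume (3.1) and either (R1) or (R2). Let $f^*\in H^r$ with $r>d/2$ and $r\ge b$. Suppose that $\mathbf Ee^{u\varepsilon_i}\le e^{M^2u^2/2}$ for all real $u$, as is the case when $|\varepsilon_i|\le M$. Then, for $0<\delta<1$, with probability at least $1-\delta$,*
$$\|f_{D,s,\lambda}-f^*\|_b\lesssim\Big(n^{-\min\{r-b,\,2\gamma J\}}+s^{b-2\gamma}\Big)\|f^*\|_r+Mn^b\sqrt{\frac{n^d+\log(1/\delta)}N}.$$

For Sobolev kernels, the dependence on $n$, $s$ and $N$ is exact. To state this, put
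$$\Theta_k=\min\Big\{1,\Big(\frac{1+k}n\Big)^{2\gamma J}+\Big(\frac{1+k}s\Big)^{2\gamma-b}\Big\},\qquad\mathcal B(f)^2=\sum_{k\ge0}(1+k)^{2b}\Theta_k^2\|f_k\|_0^2.$$

**Theorem 3.2.** *Let $\phi$ be a Sobolev kernel and assume (R1) or (R2). There is a constant $n_0$ such that the following hold whenever $n\ge n_0$.*

*(i) For $r>d/2$, $r\ge b$ and $U\ge0$,*
$$\sup_{\|f^*\|_r\le U}\big(\mathbf E\|f_{D,s,\lambda}-f^*\|_b^2\big)^{1/2}\sim U\Big(n^{-\min\{r-b,\,2\gamma J\}}+s^{b-2\gamma}\Big)+\frac{\sigma n^{b+d/2}}{\sqrt N}.\tag{3.2}$$

*(ii) Suppose that, before sampling, the inputs and centers are moved by one uniformly random rotation, independent of the noise. Then, for every $f^*\in H^b$,*
$$\mathbf E\|f_{D,s,\lambda}-f^*\|_b^2\sim\mathcal B(f^*)^2+\frac{\sigma^2n^{2b+d}}N.\tag{3.3}$$
*In this case (3.2) holds for all $r\ge b$, including $r\le d/2$.*

The two powers in $\Theta_k$ are the costs of regularization and of sketching. The second does not improve with $J$. The range of $b$ cannot be enlarged, since $\phi_z\notin H^b$ for $b\ge2\gamma-d/2$.

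In the notation of [12], $r=\gamma\alpha$ and $b=\gamma\beta$. The main theorem in the arXiv version of [12] states the rate $N^{-(r-b)/(2(r-b)+d)}$ for $n\sim N^{1/(2(r-b)+d)}$. This cannot hold when $b>0$. Indeed, (3.2) with $U=0$ shows that the error is larger by a factor of order $n^b$ already for $f^*=0$. The proof there gives the adjoint of the embedding the multipliers $\hat\phi_k$, whereas they are $\hat\phi_k^{1-\beta}$, as in [11].

The next theorem concerns arbitrary methods. For $U,\sigma>0$, put
$$n_*=(U^2N/\sigma^2)^{1/(2r+d)}.$$
Parts (i) and (iii) are of classical type and are included for completeness.

**Theorem 3.3.** *Let $0\le b\le r$.*

*(i) Let $n_*\ge1$. There is a noise distribution on $[-3\sigma,3\sigma]$, with mean zero and variance $\sigma^2$, such that for any $N$ inputs and any estimator $f_D$,*
$$\sup_{\|f^*\|_r\le U}\big(\mathbf E\|f_D-f^*\|_b^2\big)^{1/2}\gtrsim Un_*^{b-r}.$$

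*(ii) Let $\phi$ be a Sobolev kernel and $b<2\gamma-d/2$. For every $m\ge1$ there is an $f^*$ with $\|f^*\|_r=U$ such that, for all points $z_j\in\mathbb S^d$ and all real $a_j$,*
$$\Big\|f^*-\sum_{j=1}^ma_j\phi_{z_j}\Big\|_b\gtrsim Um^{-(\min\{r,2\gamma\}-b)/d}.$$

*(iii) For every $m$-dimensional subspace of $H^b$, some $f^*$ with $\|f^*\|_r=U$ has $H^b$-distance $\gtrsim Um^{-(r-b)/d}$ from it.*

## 4. Consequences for Two Families of Kernels

The simulations in [12] use a Wendland kernel, which is a Sobolev kernel, and a Gaussian kernel, which the theory there does not cover. We treat both families analytically.

**Corollary 4.1.** *In the setting of Theorem 3.2, let $r>b$, and let $r>d/2$ unless the points are randomly rotated. Put*
$$s_*=n_*^{\max\left\{1,\frac{r-b}{2\gamma-b}\right\}}.$$
*As $n_*\to\infty$, the error (3.2) has the minimax order $Un_*^{b-r}$ if and only if*
$$2\gamma J\ge r-b,\qquad n\sim n_*,\qquad s\gtrsim s_*.$$
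*Any estimator that attains this order with a sum of at most $m$ translates of $\phi$ must have $m\gtrsim s_*^d$.*

*Proof.* The last term of (3.2) equals $Un_*^{b-r}(n/n_*)^{b+d/2}$, which forces $n\lesssim n_*$. The first term then forces $2\gamma J\ge r-b$ and $n\sim n_*$. Since $s\ge n$, the remaining condition $s^{b-2\gamma}\lesssim n_*^{b-r}$ is equivalent to $s\gtrsim s_*$. Conversely, these conditions bound all three terms by a multiple of $Un_*^{b-r}$. The last assertion follows from Theorem 3.3(ii). ∎

Suppose that $U,\sigma$ are fixed and $t\sim N^{1/d}$. Then $s_*=o(t)$, because $2\gamma-b>d/2$. The choice $s\sim s_*$, $\lambda\sim n_*^{-2\gamma}$ is therefore admissible for large $N$, and it gives the rate $N^{-(r-b)/(2r+d)}$.

The original estimator, with $J=1$, can thus attain the minimax rate exactly when $r\le2\gamma+b$. For $r\le2\gamma$ it needs
$$m\sim(U^2N/\sigma^2)^{d/(2r+d)}$$
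centers, and with separated centers one may take $\lambda=0$. This quantifies the observation in [12] that noisier data tolerate smaller sketches. For example, when $d=2$, $r=\gamma=3/2$ and $b=0$, the number of centers falls from $N^{4/5}$ in [12] to $N^{2/5}$.

For $r>2\gamma$, a Sobolev kernel needs polynomially more than $n_*^d$ centers. A Gaussian kernel does not.

**Corollary 4.2.** *Let $\phi(x\cdot x')=\exp(-|x-x'|^2/(2\rho^2))$, $r>d/2$ and $0\le b\le r$. Let the centers be separated and the noise be as in Theorem 3.1. Suppose that*
$$s_0\le s\le t/C_*,\qquad\rho\ge\sqrt{40r\log s}\,/s,\qquad0\le\lambda\le\tau.$$
*Then, for $f^*\in H^r$, with probability at least $1-\delta$,*
$$\|f_{D,s,\lambda}-f^*\|_b\lesssim s^{b-r}\|f^*\|_r+Ms^b\sqrt{\frac{s^d+\log(1/\delta)}N}.$$
*The constants $s_0$ and $C_*$ and the implied constant do not depend on $\rho$.*

*Proof.* We verify (3.1) with $\gamma=r$ and $A=1$. By the Gegenbauer expansion of the exponential, $\hat\phi_k$ is a positive multiple, independent of $k$, of the Bessel function $I_{k+(d-1)/2}(\rho^{-2})$. For $v\ge0$ and $x>0$, one has $I_{v+1}(x)/I_v(x)\le x/(v+\sqrt{v^2+x^2})$ [1]. Hence $\hat\phi_k$ decreases strictly, so $n=\ell+1$, and for $j>k$,
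$$\frac{(1+j)^{2r}\hat\phi_j}{(1+k)^{2r}\hat\phi_k}\le\prod_{i=k}^{j-1}a_i,\qquad a_i=\frac1{1+i\rho^2}\Big(\frac{i+2}{i+1}\Big)^{2r}.$$

Let $\rho_0^2=40r\log s/s^2$. Choose $s_0$ so that $\ell\rho_0^2\le1$ and $\ell(\ell-1)\ge s^2/5$ for $s\ge s_0$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
$$\prod_{i<\ell}a_i\le s^{2r}e^{-\rho_0^2\ell(\ell-1)/4}\le1.$$
The $a_i$ decrease. So for $j\ge\ell$, the geometric mean of $a_k,\dots,a_{j-1}$ is at most that of $a_0,\dots,a_{\ell-1}$. This proves (3.1), and Theorem 3.1 applies in regime (R2). ∎

For $M\sim\sigma$, the choice $s\sim n_*$ gives the minimax rate with $m\lesssim n_*^d$. By Theorem 3.3(iii), this order is minimal for centers fixed in advance. We make no claim about data-dependent Gaussian centers.

## 5. Proofs

The main step, Proposition 5.5, compares (2.1) with a polynomial estimator that is diagonal in spherical harmonics. The comparison holds for every data vector and yields both the upper and the lower estimates. Sections 5.1–5.4 assume (3.1), and Sections 5.2–5.4 also assume (R1) or (R2).

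### 5.1. Preliminaries on sampling and inverse inequalities

**Lemma 5.1** ([17]). *Let $\eta\in C^\infty[0,\infty)$ be constant on $[0,1]$ and zero on $[2,\infty)$. For integers $K\ge1$, the kernel $\Phi_K=\sum_k\eta(k/K)R_k$ satisfies*
$$|\Phi_K(\cos\vartheta)|\le C_{d,\eta}K^d(1+K\vartheta)^{-d-1},\qquad0\le\vartheta\le\pi.$$

The next lemma is a standard consequence of the regularity of positive rules [18, 4].

**Lemma 5.2.** *Let $\zeta$ be a positive rule of any degree $s\ge1$, and let $a>d/2$. If $g\in H^a$ is orthogonal to $\Pi_{\lfloor s/2\rfloor}$, then $\|g\|_0+\|g\|_\zeta\le C_{d,a}s^{-a}\|g\|_a$.*

*Proof.* The bound on $\|g\|_0$ is immediate. Put $\kappa=\sum_{k\le s/2}R_k$, so that $|\kappa|\le\kappa(1)\sim s^d$. Bernstein's inequality for trigonometric polynomials gives $\kappa(\cos\vartheta)\ge\kappa(1)/2$ for $\vartheta\le1/s$. By exactness, $\int\kappa(x\cdot x')^2d\zeta(x)=\kappa(1)$. Every cap of radius $1/s$ therefore has $\zeta$-measure at most $4/\kappa(1)$. Covering dyadic annuli by such caps gives
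$$\int(1+s\operatorname{dist}(x,x'))^{-d-1}d\zeta(x)\lesssim s^{-d}.$$

Let $K\ge s$ and $p\in\Pi_K$. Take $\eta=1$ on $[0,1]$, so that $\Phi_K$ reproduces $p$. Lemma 5.1 and the Cauchy–Schwarz inequality give
$$p(x)^2\lesssim\int|\Phi_K(x\cdot x')|\,p(x')^2d\omega(x').$$
Integrating against $\zeta$ yields $\|p\|_\zeta^2\lesssim(K/s)^d\|p\|_0^2$.

Now split $g$ into the blocks of degrees $2^{i-1}s<k\le2^is$, $i\ge0$. The series converges uniformly, and
$$\|g\|_\zeta\lesssim\sum_{i\ge0}2^{id/2}(2^{i-1}s)^{-a}\|g\|_a\le C_{d,a}s^{-a}\|g\|_a.\qquad∎$$

Let $Q$ be the projection onto $\Pi_\ell$. It is orthogonal in $\mathcal N_\phi$ and in every $H^a$. Define
$$[f]=\|f\|_0+s^{-\gamma}\|f\|_\gamma.$$

**Lemma 5.3.** *For $f\in\mathcal N_\phi$ and every positive rule $\zeta$ of degree $s$, in particular for $\zeta=\nu$,*
$$[f-Qf]\lesssim\sqrt\tau\|f\|_\phi,\qquad\|f\|_\zeta\lesssim[f]\lesssim\|f\|_\zeta+\sqrt\tau\|f\|_\phi.$$

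*Proof.* Put $g=f-Qf$. Condition (3.1) with $k=\ell+1$ gives $(1+j)^{2\gamma}\lesssim s^{2\gamma}\tau/\hat\phi_j$ for $j>\ell$. With Lemma 5.2, this shows
$$[g]+\|g\|_\zeta\lesssim s^{-\gamma}\|g\|_\gamma\lesssim\min\{[f],\sqrt\tau\|f\|_\phi\}.$$
Exactness gives $\|Qf\|_\zeta=\|Qf\|_0$, and $\ell+1\le s$ gives $[Qf]\le2\|Qf\|_0$. The triangle inequality finishes the proof. ∎

The following inverse inequality uses the diagonal dominance argument of [15]. Its use for norm discretization parallels [13]. We need it under the one-sided condition (3.1), with constants uniform in the kernel.

**Lemma 5.4.** *Let the centers be separated and $0\le b<2\gamma-d/2$. Every $v\in V+\Pi_\ell$ satisfies $\|v\|_b\lesssim s^b\|v\|_0$. There is a constant $C_*$ such that also $\|v\|_0\le2\|v\|_\nu$ when $t\ge C_*s$.*

*Proof.* Write $v=p+\sum_ja_j\phi_{z_j}$ with $p\in\Pi_\ell$. For $k>\ell$ we have $v_k=\hat\phi_k\xi_k$, where $\xi_k(x)=\sum_ja_jR_k(z_j\cdot x)$. Moreover,
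$$\sum_k\eta(k/K)\|\xi_k\|_0^2=\sum_{j,j'}a_ja_{j'}\Phi_K(z_j\cdot z_{j'}).$$
Separation gives $\sum_{j'\ne j}\operatorname{dist}(z_j,z_{j'})^{-d-1}\lesssim s^{d+1}$. By Lemma 5.1, the absolute off-diagonal row sums of the matrix on the right are $\lesssim K^d(s/K)^{d+1}$.

First take $0\le\eta\le1$ supported in $(1,2)$ and equal to $1$ on $[5/4,7/4]$. Then $\Phi_K(1)\sim K^d$ for $K\ge4$. Next take $\eta\ge0$ equal to $1$ on $[0,1]$, at scale $2K$. Gershgorin's theorem, applied to both choices, gives an integer $C_1\ge4$ such that
$$\sum_{K<k\le2K}\|\xi_k\|_0^2\sim K^d\sum_ja_j^2\qquad\text{for all integers }K\ge C_1s.$$

Fix $K=C_1s$ and let $B_i=\{k:2^iK<k\le2^{i+1}K\}$. For $i\ge1$, condition (3.1) gives $\max_{B_i}\hat\phi_k\lesssim2^{-2\gamma i}\min_{B_0}\hat\phi_k$. Hence
$$\sum_{k\in B_i}\|v_k\|_0^2\lesssim2^{(d-4\gamma)i}\sum_{k\in B_0}\|v_k\|_0^2.$$
Since $2b+d<4\gamma$, we obtain
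$$\|v\|_b^2\lesssim s^{2b}\Big(1+\sum_{i\ge1}2^{(2b+d-4\gamma)i}\Big)\|v\|_0^2\lesssim s^{2b}\|v\|_0^2.$$
In particular, this holds for $b=\gamma$.

Let $q$ be the projection of $v$ onto $\Pi_{\lfloor t/2\rfloor}$, so that $\|q\|_0=\|q\|_\nu$. Lemma 5.2 at degree $t$ gives
$$\|v\|_0\le\|v\|_\nu+\|v-q\|_\nu+\|v-q\|_0\le\|v\|_\nu+C(s/t)^\gamma\|v\|_0.$$
Choose $C_*$ so that $CC_*^{-\gamma}\le1/2$. ∎

### 5.2. Operator representation of the two estimators

We use the projection formalism of [19]. Let $\mathcal Y$ be $\mathbb R^N$ with inner product $\langle y,y'\rangle_\nu=\sum_iw_iy_iy_i'$. Put $Sf=(f(x_i))_i$, and let $S^*$ be the adjoint of $S:\mathcal N_\phi\to\mathcal Y$. Let $P$ be the orthogonal projection of $\mathcal N_\phi$ onto $V$.

The first step $u=\mathcal Gy$ of (2.1) is characterized by $u\in V$ and
$$\langle Su-y,Sv\rangle_\nu+\lambda\langle u,v\rangle_\phi=0\qquad\text{for all }v\in V.\tag{5.1}$$
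For $\lambda=0$, uniqueness follows from Lemma 5.4. Taking $v=u$ gives $\|u\|_\nu^2+\lambda\|u\|_\phi^2\le\|y\|_\nu^2$. Apply Lemma 5.3 if $\lambda\ge\tau/c_0$, and Lemma 5.4 otherwise. In both cases,
$$[\mathcal Gy]\lesssim\|y\|_\nu.\tag{5.2}$$
Substitution in (5.1) also shows that
$$\mathcal G(SPS^*c+\lambda c)=PS^*c\qquad\text{for all }c\in\mathcal Y.\tag{5.3}$$

The comparison estimator is polynomial regularized least squares, as in [2], with the parameter raised to at least $\tau$:
$$\mu=\max\{\lambda,\tau\},\qquad\mathcal F=QS^*(SQS^*+\mu I)^{-1},\qquad\theta_k=\frac\mu{\hat\phi_k+\mu}.$$
The operator $I-S\mathcal F=\mu(SQS^*+\mu I)^{-1}$ has norm at most $1$. Define $\mathcal G_0=\mathcal F_0=0$ and
$$\mathcal G_j=\mathcal G_{j-1}+\mathcal G(I-S\mathcal G_{j-1}),\qquad\mathcal F_j=\mathcal F_{j-1}+\mathcal F(I-S\mathcal F_{j-1}).$$
Then $f_{D,s,\lambda}=\mathcal G_Jy$ and $I-S\mathcal F_j=(I-S\mathcal F)^j$.

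By exactness, $S$ maps $(\Pi_\ell,\|\cdot\|_0)$ isometrically into $\mathcal Y$. Hence $QS^*SY=\hat\phi_kY$ for $Y\in\mathbb H_k$, $k\le\ell$, and $QS^*$ vanishes on $(S\Pi_\ell)^\perp$. It follows that
$$(I-S\mathcal F)SY=\theta_kSY,\qquad\mathcal F_JSY=(1-\theta_k^J)Y,\qquad\mathcal F_J=0\ \text{ on }(S\Pi_\ell)^\perp.\tag{5.4}$$

For $0\le k\le\ell+1$ we have
$$\frac\tau{\hat\phi_k}\lesssim\Big(\frac{1+k}s\Big)^{2\gamma},\qquad\theta_k\lesssim\Big(\frac{1+k}n\Big)^{2\gamma},\qquad\min\Big\{1,\frac{\hat\phi_k}\mu\Big\}\lesssim\Big(\frac n{1+k}\Big)^{2\gamma}.\tag{5.5}$$
The first bound is (3.1) with $j=\ell+1$. The second is trivial for $k\ge n$. For $k<n$, it follows from the first, from $\lambda\le\hat\phi_{n-1}$, and from (3.1) with $j=n-1$. The third is trivial for $k\le n$. If $k>n$, then $n\le\ell$, so $\hat\phi_n\le\lambda\le\mu$, and (3.1) applies again.

### 5.3. Error estimates via the operator difference

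**Proposition 5.5.** *For all $y\in\mathcal Y$ and $b'\in\{0,b\}$,*
$$\|\mathcal G_Jy-\mathcal F_Jy\|_{b'}\lesssim s^{b'}\,\frac\tau\mu\,\|y-S\mathcal Fy\|_\nu.$$

*Proof.* Let $T$ be $I-P$ or $I-Q$. The function $(I-P)f$ vanishes at the centers. Lemma 5.3, with the rule carried by the centers, therefore gives $[Tf]\lesssim\sqrt\tau\|f\|_\phi$ in both cases. By the same lemma, $ST$ has norm $\lesssim\sqrt\tau$, and so does its adjoint $TS^*$. As in the doubling argument of [20], we use $T=T^2$ to get
$$[TS^*c]\lesssim\sqrt\tau\|TS^*c\|_\phi\lesssim\tau\|c\|_\nu.$$
Subtracting the two choices of $T$ gives
$$[(P-Q)S^*c]\lesssim\tau\|c\|_\nu.\tag{5.6}$$

Put $c=(SQS^*+\mu I)^{-1}y$ and $g=(P-Q)S^*c$. Then $\mathcal Fy=QS^*c$, $\mu c=y-S\mathcal Fy$, and
$$y=(SPS^*c+\lambda c)+(\mu-\lambda)c-Sg.$$
By (5.3),
$$\mathcal Gy-\mathcal Fy=g+\mathcal G\big((\mu-\lambda)c-Sg\big).$$
We have $0\le\mu-\lambda\le\tau$ and $\|Sg\|_\nu\lesssim[g]$. So (5.2) and (5.6) imply
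$$[\mathcal Gy-\mathcal Fy]\lesssim\tau\|c\|_\nu=\frac\tau\mu\|(I-S\mathcal F)y\|_\nu.\tag{5.7}$$

The differences $e_j=\mathcal G_jy-\mathcal F_jy$ satisfy
$$e_j=(I-\mathcal GS)e_{j-1}+(\mathcal G-\mathcal F)(I-S\mathcal F)^{j-1}y.$$
The operator $I-\mathcal GS$ is bounded in $[\cdot]$, by (5.2) and Lemma 5.3. Since $\|I-S\mathcal F\|\le1$, induction shows that $[e_J]$ obeys the bound (5.7).

It remains to see that $\|e_J\|_{b'}\lesssim s^{b'}[e_J]$. For $b'\le\gamma$ this is Hölder's inequality. For $b'>\gamma$ it follows from Lemma 5.4, since $e_J\in V+\Pi_\ell$. ∎

Put $\mathcal E=I-\mathcal G_JS$, so that
$$f_{D,s,\lambda}-f^*=-\mathcal Ef^*+\mathcal G_J\varepsilon.\tag{5.8}$$
Apply Proposition 5.5 to $y=Sp$ with $p\in\Pi_\ell$. Using (5.4), the inequality $\tau\theta_k/\mu\le\tau/\hat\phi_k$, and (5.5), we get
$$\Big\|\mathcal Ep-\sum_{k\le\ell}\theta_k^Jp_k\Big\|_{b'}\lesssim s^{b'-2\gamma}\|p\|_{2\gamma},\qquad b'\in\{0,b\}.\tag{5.9}$$

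**Proposition 5.6.** *The operator and Hilbert–Schmidt norms of $\mathcal G_J:\mathcal Y\to H^b$ satisfy $\|\mathcal G_J\|\lesssim n^b$ and $\|\mathcal G_J\|_{HS}^2\lesssim n^{2b+d}$. There is a constant $n_0$ such that $\|\mathcal G_J\|_{HS}^2\gtrsim n^{2b+d}$ for $n\ge n_0$.*

*Proof.* We have $1-\theta_k^J\le J\min\{1,\hat\phi_k/\mu\}$ and $2b+d<4\gamma$. So (5.4) and (5.5) give $\|\mathcal F_J\|\lesssim n^b$ and
$$\|\mathcal F_J\|_{HS}^2\lesssim\sum_{k\ge0}(1+k)^{2b+d-1}\min\Big\{1,\Big(\frac n{1+k}\Big)^{4\gamma}\Big\}\lesssim n^{2b+d}.$$

The last bound of (5.5) at $k=\ell+1$ reads $\tau/\mu\lesssim(n/s)^{2\gamma}$. Proposition 5.5 then gives
$$\|\mathcal G_J-\mathcal F_J\|\lesssim s^b(n/s)^{2\gamma}\le n^b.$$
This difference has rank at most $m+\dim\Pi_\ell\lesssim s^d$. Hence
$$\|\mathcal G_J-\mathcal F_J\|_{HS}^2\lesssim s^{2b+d}(n/s)^{4\gamma}\le n^{2b+d}.$$

For the lower bound, let $Y\in\mathbb H_k$ with $\|Y\|_0=1$ and $1+k\le c_1n$. If the constant $c_1\in(0,1)$ is small enough, (5.5) and (5.9) give $\|\mathcal EY\|_0\le1/2$. Then $\langle\mathcal G_JSY,Y\rangle_0\ge1/2$, so $\|\mathcal G_JSY\|_b\ge(1+k)^b/2$.

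Let $Y$ run through orthonormal bases of these spaces $\mathbb H_k$. The vectors $SY$ are orthonormal in $\mathcal Y$. Summing the squares proves the claim with $n_0=1/c_1$. ∎

### 5.4. Proof of Theorem 3.1

Let $f\in H^b$ be defined everywhere. For $k\le\ell$, both $\theta_k^J$ and $((1+k)/s)^{2\gamma-b}$ are $\lesssim\Theta_k$. Thus (5.9) gives $\|\mathcal EQf\|_b\lesssim\mathcal B(f)$. For $k>\ell$ we have $\Theta_k\sim1$, so $\|f-Qf\|_b\lesssim\mathcal B(f)$. With $\|\mathcal G_J\|\lesssim n^b$, we obtain
$$\|\mathcal Ef\|_b\lesssim\mathcal B(f)+n^b\|f-Qf\|_\nu.\tag{5.10}$$

For an integer $K\ge1$ and $a>0$, the supremum over $k\ge0$ of $(1+k)^{b-r}\min\{1,((1+k)/K)^a\}$ equals $K^{-\min\{r-b,a\}}$. Apply this with $K=n$ and $K=s$, and use $s^{b-r}\le n^{b-r}$. For every $r\ge b$, this gives
$$\sup_{\|f\|_r\le1}\mathcal B(f)=\sup_{k\ge0}(1+k)^{b-r}\Theta_k\sim n^{-\min\{r-b,2\gamma J\}}+s^{b-2\gamma}.\tag{5.11}$$
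If $r>d/2$, Lemma 5.2 gives $n^b\|f-Qf\|_\nu\lesssim n^{b-r}\|f\|_r$. Therefore
$$\|\mathcal Ef^*\|_b\lesssim\big(n^{-\min\{r-b,2\gamma J\}}+s^{b-2\gamma}\big)\|f^*\|_r.\tag{5.12}$$

Write $\|\mathcal G_J\varepsilon\|_b^2=\varepsilon^T\Sigma\varepsilon$, with $\Sigma$ positive semidefinite. Since $w_i\sim1/N$,
$$\operatorname{tr}\Sigma\sim\|\mathcal G_J\|_{HS}^2/N,\qquad\|\Sigma\|\sim\|\mathcal G_J\|^2/N.\tag{5.13}$$
Under our assumption on the noise, the inequality of Hsu, Kakade and Zhang [7] states that, with probability at least $1-e^{-u}$,
$$\varepsilon^T\Sigma\varepsilon\le M^2\Big(\operatorname{tr}\Sigma+2\sqrt{u\operatorname{tr}\Sigma^2}+2u\|\Sigma\|\Big).$$
The right side is at most $M^2(2\operatorname{tr}\Sigma+3u\|\Sigma\|)$. Take $u=\log(1/\delta)$ and combine (5.8), (5.12), (5.13) and Proposition 5.6. ∎

### 5.5. Target functions that resist every choice of centers

A *unit zonal harmonic* of degree $k$ is a function $Y(x)=R_k(e\cdot x)/\sqrt{R_k(1)}$, with $e\in\mathbb S^d$. We test it against a function vanishing at the centers, a device familiar from lower bounds for cubature [6].

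**Lemma 5.7.** *Let $\phi$ be a Sobolev kernel and $0\le b<2\gamma-d/2$. Let $K\ge1+k$, and let $Y$ be a unit zonal harmonic of degree $k$. Every linear combination $v$ of at most $c_0K^d$ translates of $\phi$ satisfies*
$$\|Y-v\|_b\gtrsim(1+k)^{2\gamma}K^{b-2\gamma}.$$

*Proof.* The classical bound for Gegenbauer polynomials [21, §7.33] gives
$$Y(x)^2\le C_d\big(1-(e\cdot x)^2\big)^{-(d-1)/2}.$$
The right side is $\omega$-integrable and does not depend on $k$.

Put $h=c_2/K$, and let $\Omega$ be the union of the caps of radius $3h$ about the centers of $v$. Then $\omega(\Omega)\lesssim c_2^d$. By absolute continuity of the integral, we can fix $c_2=c_2(d,c_0)\in(0,1)$ so that $\int_\Omega Y^2d\omega\le1/2$.

Take the indicator of the set of points farther than $2h$ from all centers. Convolve it with a smooth zonal probability density of scale $h$, supported in a cap of radius $h$. The result $\chi$ takes values in $[0,1]$, vanishes at the centers, and equals $1$ outside $\Omega$. Its derivatives of order $i$ are bounded by $C_iK^i$.

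Let $g=\chi Y$ and $a=\lceil2\gamma\rceil$. Leibniz' rule gives
$$\|g\|_a\lesssim\sum_{i=0}^aK^i\|Y\|_{a-i}\lesssim K^a.$$
Since $\|g\|_0\le1$, Hölder's inequality yields $\|g\|_{2\gamma-b}\lesssim K^{2\gamma-b}$. The reproducing property gives $\langle v,g\rangle_\phi=0$. Therefore
$$\frac1{2\hat\phi_k}\le\frac1{\hat\phi_k}\int\chi Y^2d\omega=\langle Y-v,g\rangle_\phi\lesssim\|Y-v\|_b\|g\|_{2\gamma-b}\lesssim K^{2\gamma-b}\|Y-v\|_b.\qquad∎$$

### 5.6. Proof of Theorem 3.2

The noise has mean zero. So (5.8), (5.13) and Proposition 5.6 give, for fixed points,
$$\mathbf E\|f_{D,s,\lambda}-f^*\|_b^2=\|\mathcal Ef^*\|_b^2+\sigma^2\operatorname{tr}\Sigma,\qquad\operatorname{tr}\Sigma\sim n^{2b+d}/N.\tag{5.14}$$

We claim that every unit zonal harmonic $Y$ of degree $k$ satisfies
$$\|\mathcal EY\|_b\gtrsim(1+k)^b\Theta_k.\tag{5.15}$$
Lemma 5.7, with $v=\mathcal G_JSY$ and $K=\max\{s,1+k\}$, gives
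$$\|\mathcal EY\|_b\gtrsim(1+k)^b\min\big\{1,((1+k)/s)^{2\gamma-b}\big\}.\tag{5.16}$$
This proves (5.15) for $k>\ell$. For $k\le\ell$, (5.9) followed by (5.16) gives
$$(1+k)^b\theta_k^J\le\|\mathcal EY\|_b+Cs^{b-2\gamma}(1+k)^{2\gamma}\lesssim\|\mathcal EY\|_b.$$
By the definition of $n$, we have $\mu\ge\hat\phi_n\gtrsim n^{-2\gamma}$. Hence $\theta_k\gtrsim\min\{1,((1+k)/n)^{2\gamma}\}$. Together with (5.16), this proves (5.15).

For part (i), the upper bound follows from (5.12) and (5.14). For the lower bound, take $f^*=U(1+k)^{-r}Y$ and use (5.11), (5.14) and (5.15).

For part (ii), let $O\in SO(d+1)$ be the random rotation. Rotating the points by $O$ has the same effect on the error norm as replacing $f^*$ by $f^*\circ O$. The variance term in (5.14) is unchanged, and the bias term becomes $q(f^*)$, where
$$q(f)=\mathbf E_O\|\mathcal E(f\circ O)\|_b^2.$$
Each $Ox_i$ is uniformly distributed. So $q(f)$ does not depend on the representative of $f\in H^b$, and $\mathbf E_O\|g\circ O\|_\nu^2=\|g\|_0^2$ for every $g\in L^2(\omega)$. By (5.10),
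$$q(f)\lesssim\mathcal B(f)^2+n^{2b}\|f-Qf\|_0^2\lesssim\mathcal B(f)^2.$$

Thus $q$ is a bounded, rotation invariant quadratic form on $H^b$. The spaces $\mathbb H_k$ are irreducible and pairwise inequivalent under $SO(d+1)$. By Schur's lemma, $q(f)=\sum_kq_k\|f_k\|_0^2$ for some numbers $q_k$. A rotated zonal harmonic is again zonal, so (5.15) gives $q_k\gtrsim(1+k)^{2b}\Theta_k^2$. This proves (3.3). The last assertion follows from (5.11). ∎

### 5.7. Proof of Theorem 3.3

*(i)* We use Assouad's method [22]. Let the noise have density $p(u)=M^{-1}\cos^2(\pi u/(2M))$ on $[-M,M]$. Its variance is $(1/3-2/\pi^2)M^2$, which equals $\sigma^2$ for some $M\in[\sigma,3\sigma]$. For every shift $v$,
$$\int\big(\sqrt{p(u)}-\sqrt{p(u-v)}\big)^2du\le v^2\int|(\sqrt p)'|^2du=\frac{\pi^2v^2}{4M^2}.$$

Let $K=\lfloor n_*\rfloor$. Take an orthonormal basis $Y_1,\dots,Y_L$ of $\bigoplus_{K\le k<2K}\mathbb H_k$ consisting of harmonics. Then $L\sim K^d$ and $\sum_jY_j(x)^2=L$. Hence the set $\Lambda$ of indices $j$ with $\sum_iY_j(x_i)^2\le2N$ has at least $L/2$ elements. For signs $\xi\in\{\pm1\}^\Lambda$, put
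$$f_\xi=a\sum_{j\in\Lambda}\xi_jY_j,\qquad a=c_3\sigma/\sqrt N.$$
Then $\|f_\xi\|_r^2\le a^2L(2K)^{2r}\lesssim c_3^2U^2$.

Squared Hellinger distance is subadditive over products. So changing one sign moves the law of the data by squared Hellinger distance at most $2\pi^2c_3^2$. Choose $c_3$ so small that $\|f_\xi\|_r\le U$ and $2\pi^2c_3^2\le1/4$. The corresponding total variation distance is then at most $1/2$.

For uniformly random $\xi$ and each $j\in\Lambda$, the event $|\langle f_D-f_\xi,Y_j\rangle_0|\ge a$ thus has probability at least $1/4$. Consequently,
$$\max_\xi\mathbf E\|f_D-f_\xi\|_b^2\ge K^{2b}a^2L/8\gtrsim U^2n_*^{2(b-r)}.$$

*(ii)* Apply Lemma 5.7 with $K=\lceil m^{1/d}\rceil$ to $f^*=U(1+k)^{-r}Y$. Take $k=K-1$ if $r\le2\gamma$, and $k=0$ otherwise.

*(iii)* Choose $K\sim m^{1/d}$ with $\dim\Pi_K>m$. Some $f^*\in\Pi_K$ with $\|f^*\|_r=U$ is orthogonal to the given subspace in $H^b$. Its distance from that subspace is $\|f^*\|_b\ge U(1+K)^{b-r}$. ∎
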